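# The extremal index as an exact sample size: the largest i.i.d. sample contained in a Markov trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y_i=f(X_i)$ be a measurable function of a stationary positive Harris chain, all spaces being standard Borel. For every probability law $\nu$, we determine the supremum of the constants $c$ such that the unordered sample $Y_1,\ldots,Y_n$ can be coupled to contain $\lfloor cn\rfloor$ i.i.d. draws from $\nu$, with probability tending to one. No moment condition, mixing rate or smoothness is assumed. When $Y$ has joint densities and $\nu$ is its marginal law, the answer is the smallest lower extremal index of the real functions of $Y$, capped at one. For regularly varying chains satisfying density and drift conditions in both directions of time, it is the classical extremal index of the norm of the chain. This gives the exact value for M/M/1 waiting times and for the Cauchy AR(1) and Gaussian ARCH(1) models.

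**Keywords and phrases:** extremal index, effective sample size, regenerative method, Harris chain, stochastic domination, Poisson cluster process.

**AMS Mathematics Subject Classification:** 60G70, 60J05, 60E15, 60G55.

## 1 Introduction

In [3], Bertail, Clémençon and Tressou base inference for the extremes of a Harris chain on an i.i.d. sample hidden in the data, formed by the largest observation of each regeneration cycle. By a formula of Rootzén [19], these submaxima account for a fraction $\theta$ of the exceedances of a high level, where $\theta$ is the *extremal index*. The present paper determines how far such an extraction can be pushed. If any selection rule is allowed, how many of the $n$ observations can be retained as an i.i.d. sample with a prescribed law?

The question underlies the usual reading of the extremal index. The relation $\mathbb P(\max_{i\le n}Y_i\le u)\approx \mathbb P(Y_1\le u)^{n\theta}$ of Leadbetter [13] is often paraphrased by saying that $n$ dependent observations are worth $\theta n$ independent ones. The relation itself concerns a single statistic. We show that, for functions of positive Harris chains having joint densities, the paraphrase is true of the whole sample, once $\theta$ is replaced by its smallest value over all observables. The trajectory *contains* an i.i.d. sample from the marginal law of any smaller relative size, and of no larger one. Without joint densities, exact relations among the observations create a second obstruction. We prove that there is no third one, whatever the prescribed law.

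Several earlier techniques produce independent data from a dependent path. Berbee's coupling [2], applied to regularly spaced observations, certifies about $n/\log n$ points under geometric mixing. The regenerative method retains one point per cycle, and hence at most about $n/\alpha$ points when cycles have mean length $\alpha$. The closest results come from the soft local times of Popov and Teixeira [18]. With this tool, Černý and Teixeira [4] enclose the range of a finite chain between those of i.i.d. samples of sizes $(1\pm\varepsilon)n$. De Bernardini, Gallesco and Popov [6] compare the unordered sample with an i.i.d. one in total variation, for regular transition densities uniformly close to the invariant density. Han and Niles-Weed [9] obtain a related comparison for shuffled independent variables. In these settings rare events do not cluster, so no nontrivial fraction appears.

Our proof splits the cycles into two groups. Each cycle that meets a given rare set supplies at most one point, chosen by a marriage theorem. The other cycles supply many points each, and we show that their dependence can be erased once the order of the observations is forgotten. An average over nested rare sets joins the two constructions with arbitrarily small loss.

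Section 2 fixes the notation. Section 3 introduces the two obstructions and a selection principle. The main results are stated in Section 4, and Section 5 applies them to models simulated in [3]. Proofs are collected in Section 6.

## 2 On regeneration cycles and embedded samples

Throughout, $X=(X_i)_{i\ge0}$ is a stationary positive Harris recurrent chain, possibly periodic, on a standard Borel space $E$. Its kernel is $\Pi$ and its invariant law is $\mu$. We observe $Y_i=f(X_i)$, where $f$ is a measurable map into a standard Borel space $\mathcal Y$. The law of $Y_i$ is denoted by $F$. All sets and functions are measurable.

### 2.1 The cycle measure

**Minorization condition.** There exist $m\ge1$, $\delta>0$, a set $S$ with $\mu(S)>0$ and a probability $\Phi$ such that $\Pi^m(x,\cdot)\ge\delta\Phi$ for $x\in S$, see [14, Chapter 5]. When $m=1$, Nummelin's construction [16] declares each visit to $S$ a regeneration with probability $\delta$, and in that case draws the next state from $\Phi$. If $\tau_1<\tau_2<\cdots$ are the regeneration times, the cycles
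$$\mathcal B_j=(Y_{\tau_j+1},\ldots,Y_{\tau_{j+1}}),\qquad j\ge1,$$
are i.i.d., with mean length $\alpha=1/(\delta\mu(S))$. The case $m>1$ is reduced to this one at the end of §6.3.

**Measures on sequences.** Let $\mathbb T=\bigcup_{k\ge0}\mathcal Y^k$. For $y\in\mathbb T$, write $|y|$ for its length, $y_I$ for the subsequence indexed by $I$, and $[y]=\sum_i\delta_{y_i}$ for the associated point measure. The *mean measure* of a measure $R$ on $\mathbb T$ is $\bar R=\int[y]\,R(dy)$. Measures on $\mathcal Y$ are regarded as measures on sequences of length one.

When $m=1$, let $Q$ be the law of $\mathcal B_1$ divided by $\alpha$. The cycle representation of the invariant law reads $\bar Q=F$. Since time $0$ is a regeneration time with probability $1/\alpha$, we also have, for every finite nonempty index set $I$,
$$Q(|y|\ge\max I,\ y_I\in\cdot)\le\mathbb P(Y_I\in\cdot).\tag{1}$$

### 2.2 Embedded i.i.d. samples

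For random finite point measures $\xi,\xi'$ on $\mathcal Y$, let $\Delta(\xi,\xi')$ be the infimum of $\mathbb P(\xi\not\le\xi')$ over all couplings. Let $Z_1,Z_2,\ldots$ be i.i.d. with law $\nu$. The quantity of interest is
$$c_*(\nu)=\sup\Big\{c\ge0:\ \Delta\Big(\sum_{j\le cn}\delta_{Z_j},\ \sum_{i=1}^n\delta_{Y_i}\Big)\to0\ \text{ as }n\to\infty\Big\}.\tag{2}$$
Thus, for $c<c_*(\nu)$, one can arrange with probability tending to one that $Z_j=Y_{i_j}$ for all $j\le cn$, with distinct indices $i_j\le n$. These indices need not be increasing.

## 3 Preliminary results

**Rare sets.** An embedded sample can visit a set only if the trajectory does. For $\nu(B)>0$, put
$$\theta_\nu(B)=-\log\mathbb P\big(Y_i\notin B\text{ for }1\le i\le 1/\nu(B)\big),\qquad \theta_*(\nu)=\liminf_{\nu(B)\to0}\theta_\nu(B).$$
The lower limit runs over sets of positive $\nu$-measure. It is $+\infty$ if $\nu$ has finite support. When $m=1$, define
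$$\operatorname{cap}(B)=Q(y\text{ meets }B)\le F(B).$$
The following statement is Rootzén's approximation [19], written for arbitrary sets.

**Proposition 1.** *Suppose that $m=1$. As $F(B)\to0$,*
$$\sup_{n\ge1}\big|\mathbb P(Y_1,\ldots,Y_n\notin B)-e^{-n\operatorname{cap}(B)}\big|\to0.\tag{3}$$
*For every probability $\nu\ll F$,*
$$\theta_*(\nu)=\liminf_{\nu(B)\to0}\operatorname{cap}(B)/\nu(B).\tag{4}$$

**Free sets.** An i.i.d. sample satisfies no relation that is negligible for the product measure. For each $k$, choose an $F^{\otimes k}$-null set $N_k$ carrying the singular parts of the laws of all $Y_I$ with $|I|=k$. Given $y\in\mathbb T$, call $I\subset\{1,\ldots,|y|\}$ *free* if $y_J\notin N_{|J|}$ for every nonempty $J\subset I$. Along the trajectory, this notion almost surely does not depend on the choice of the $N_k$.

For bounded $w\ge0$, let
$$W(w;y)=\max_{I\text{ free}}\sum_{i\in I}w(y_i),\qquad W(w)=\lim_{n\to\infty}\frac1n\,\mathbb E\,W(w;Y_1,\ldots,Y_n).$$
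The limit exists because $W(w;\cdot)$ is subadditive under concatenation. We set
$$\beta_*(\nu)=\inf\{W(w):\ w\ge0\text{ bounded},\ \nu(w)=1\}.$$

**Selections.** Suppose that each $y\in\mathbb T$ is equipped, measurably, with a family $\mathcal I(y)$ of index sets that contains $\emptyset$ and is stable under taking subsets. A *rule* picks $I\in\mathcal I(y)$ with some probability $p_I(y)$ and returns $y_I$. The image of a measure $Q'$ under a rule is called a *selection* from $Q'$.

**Proposition 2.** *Suppose that $m=1$. Let $Q'\le Q$, and let $\rho\ll F$ be a finite measure such that*
$$\rho(w)\le\int\max_{I\in\mathcal I(y)}\sum_{i\in I}w(y_i)\,Q'(dy)\quad\text{for all bounded }w\ge0.\tag{5}$$
*Then some selection from $Q'$ has mean measure $\rho$. In particular, if $\rho(B)\le Q'(y\text{ meets }B)$ for all $B$, this can be achieved by keeping at most one point of each sequence.*

This is a marriage theorem of the type proved by Strassen [20]. The one-point case is essentially Artstein's theorem [1].

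## 4 The largest i.i.d. sample in a trajectory

### 4.1 The general formula

**Theorem 3.** *Let $Y=f(X)$ be any function of a stationary positive Harris chain, as in Section 2. For every probability $\nu$ on $\mathcal Y$,*
$$c_*(\nu)=\min\{\theta_*(\nu),\,\beta_*(\nu)\}.\tag{6}$$

**Remark 1 (Transfer of monotone results).** Let $c<c_*(\nu)$. Uniformly over all properties $\mathcal A$ of an unordered sample that are preserved by adding points,
$$\mathbb P(Y_1,\ldots,Y_n\text{ has }\mathcal A)\ge\mathbb P(Z_1,\ldots,Z_{\lfloor cn\rfloor}\text{ has }\mathcal A)-o(1).$$
Examples are joint lower bounds on order statistics, coverage of a region by balls or by the convex hull, and the property of meeting every member of a class of sets. The property may depend on $n$, and no complexity condition is needed.

**Remark 2 (Scope).** The coupling uses the law of $Y$, the whole path and auxiliary randomness, so it is not a data-driven declustering procedure. We give no rate in (2), and we do not decide the case $c=c_*(\nu)$. The value of $c_*$ is the same for every initial law of $X$, since any two versions of a positive Harris chain can be shift-coupled [21].

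### 4.2 The extremal index

**Assumption AC.** For every $k$, the law of $(Y_1,\ldots,Y_k)$ is absolutely continuous with respect to $F^{\otimes k}$.

This holds as soon as these laws have densities with respect to the powers of one $\sigma$-finite measure. It therefore holds when $\mathcal Y$ is countable, and when $Y=X$ has a transition density.

Let $\mathcal G$ be the set of functions $g:\mathcal Y\to\mathbb R$ with $F(g>u)>0$ for all $u$. The *lower extremal index* of $g(Y)$ is
$$\underline\theta(g)=\liminf_{u\to\infty}\theta_F(\{g>u\}).$$
It equals the usual extremal index whenever the latter exists. We also set
$$\sigma_*^2=\limsup_{F(B)\to0}\ \sup_{n\ge1}\frac{\operatorname{Var}\big(\sum_{i=1}^n\mathbb 1_B(Y_i)\big)}{nF(B)},$$
with $\sigma_*^2=0$ if $F$ has finite support.

**Corollary 4.** *Under AC,*
$$c_*(F)=\min\Big\{1,\ \inf_{g\in\mathcal G}\underline\theta(g)\Big\}\ \ge\ \min\{1,\sigma_*^{-2}\}.\tag{7}$$

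For instance, if AC holds and $\Pi$ has norm $r<1$ on the centred functions of $L^2(\mu)$, then $c_*(F)\ge(1-r)/(1+r)$.

### 4.3 Regularly varying chains

We now give conditions under which the infimum in (7) is the extremal index of a natural observable. Take $Y=X$. Suppose that $\Pi(x,dy)=\pi(x,y)\mu(dy)$, and that the time reversal $\Pi^*(x,dy)=\pi(y,x)\mu(dy)$ is a probability for every $x$. Let $V:E\to[0,\infty)$ belong to $\mathcal G$. It plays the role of a norm.

**R1.** For each $u$, $\pi$ is bounded on $\{(x,y):\min(V(x),V(y))\le u\}$. Moreover, $\pi$ is bounded away from zero on $S\times S$, for some $S$ with $\mu(S)>0$ on which $V$ is bounded.

**R2.** As $V(x)\to\infty$, the laws of $V(y)/V(x)$ under $\Pi(x,dy)$ and $\Pi^*(x,dy)$ converge weakly to those of variables $A$ and $A^*$ with values in $[0,\infty)$. The products $A_1\cdots A_j$ and $A_1^*\cdots A_j^*$ of i.i.d. copies have no atom at $1$, for any $j\ge1$.

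**R3.** For some $\gamma>0$ and some $u_0$, we have $\Pi V^\gamma\le V^\gamma$ and $\Pi^*V^\gamma\le V^\gamma$ on $\{V>u_0\}$.

**Theorem 5.** *Under R1–R3, the sequence $V(X_i)$ has extremal index*
$$\theta=\mathbb P(A_1\cdots A_j<1\ \ \forall j\ge1)\ \mathbb P(A^*_1\cdots A^*_j<1\ \ \forall j\ge1),$$
*in the sense that $\mathbb P(\max_{1\le i\le n}V(X_i)\le u_n)\to e^{-\theta t}$ whenever $n\mu(V>u_n)\to t<\infty$. Moreover,*
$$c_*(\mu)=\theta,\qquad\text{and}\qquad c_*\big(\mu(\cdot\mid V>u)\big)=\theta\,\mu(V>u)\quad\text{for every }u.$$

Expressions of $\theta$ through forward and backward tail chains are classical, see [17, 11]. The new assertion is the value of $c_*$. Its second form says that, at every *fixed* threshold, $\theta$ is the limiting fraction of the exceedances that can be retained as an i.i.d. sample from the exceedance law.

## 5 Examples

### 5.1 Regenerative case

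**The M/M/1 queue.** Consider the waiting times $X_{i+1}=(X_i+\xi_{i+1})_+$, where $\xi$ is a service time of rate $\lambda'$ minus an independent interarrival time of rate $\lambda$. Assume that $\varrho=\lambda/\lambda'<1$, and put $\kappa=\lambda'-\lambda$. The invariant law is $(1-\varrho)\delta_0+\varrho\kappa e^{-\kappa x}dx$, and direct computation gives
$$\pi(x,y)=(1-\varrho^2)^{-1}\exp\{\lambda'\min(x,y)-\lambda\max(x,y)\},\qquad x,y\ge0.$$
Hence $\Pi^*=\Pi$, and R1 and R2 hold with $V(x)=e^x$ and $A=A^*=e^\xi$. Condition R3 holds with $\gamma=\kappa/2$, since $\mathbb Ee^{\kappa\xi/2}=4\varrho/(1+\varrho)^2<1$. The partial sums of the $\xi_i$ stay negative with probability $1-\varrho$. Therefore
$$c_*(\mu)=(1-\varrho)^2,$$
which is the extremal index given in [10]. At the load $\varrho=1/4$ used in [3], the exact fraction is $9/16$.

**The second term in (6) is needed.** Concatenate independent triples $(U,U',U+U'\bmod1)$, with $U,U'$ independent and uniform on $[0,1)$, and randomize the phase. This is a function of an atomic chain whose cycles are the triples. Pairwise independence gives $F(B)-F(B)^2\le\operatorname{cap}(B)\le F(B)$, so that $\theta_*(F)=1$. The free sets are those containing no complete triple. Thus $W(w)\ge\frac23F(w)$, with equality for $w=1$, and $c_*(F)=2/3$.

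### 5.2 General Harris case

**A Gaussian AR(1) model.** Let $Y=X$ have coefficient $r$, with $|r|<1$. The covariance of $\mathbb 1_B(X_0)$ and $\mathbb 1_B(X_j)$ is at most $|r|^j\mu(B)$. By hypercontractivity [15], it is also at most $\mu(B)^{2/(1+|r|)}$ for $j\ge1$. Hence $\sigma_*^2\le1$ and $c_*(\mu)=1$, however strong the correlation.

**A Cauchy AR(1) model.** Let $X_{i+1}=rX_i+(1-r)\epsilon_{i+1}$, with $0<r<1$ and standard Cauchy noise. Let $p$ be the standard Cauchy density, which is invariant, and let $q$ be the density of $(1-r)\epsilon$. Then $\pi(x,y)=q(y-rx)/p(y)$ satisfies R1 with $V(x)=|x|$, and $A=r$.

The Lebesgue density of $\Pi^*(x,\cdot)$ is $p(y)q(x-ry)/p(x)$. As $|x|\to\infty$, it converges pointwise to $(1-r)p(y)$. The density of $z=x-ry$ under the same law converges pointwise to $rq(z)$. The two limiting masses add up to one, so $A^*$ equals $0$ with probability $1-r$ and $1/r$ with probability $r$.

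On $|y|\ge2|x|/r$ the density is $O(x^2/y^4)$, so the ratios $|y|/|x|$ have bounded means. Since $\mathbb EA^{1/2}=\mathbb E(A^*)^{1/2}=\sqrt r<1$, R3 holds with $\gamma=1/2$. We obtain
$$c_*(\mu)=1-r,$$
the extremal index computed in [5]. It equals $1/5$ for the coefficient used in [3].

**An ARCH(1) model.** Let $X_{i+1}=\sigma(X_i)\epsilon_{i+1}$, where $\sigma^2(x)=b_0+b_1x^2$, $b_0>0$, $0<b_1<1$, and the noise has the standard normal density $\varphi$. Take $V(x)=|x|$, so that $A=\sqrt{b_1}|\epsilon|$. If $a>0$ solves $\mathbb EA^a=1$, then $\mu(\sigma>t)\sim Ct^{-a}$ with $C>0$, see [7, 8].

The Lebesgue transition density $q(x,y)=\varphi(y/\sigma(x))/\sigma(x)$ is bounded, and the invariant density $p$ is continuous and positive. For $|x|\le u\le|x'|\le u+1$ we have $q(x,y)\le C_uq(x',y)$. Integrating in $x'$ shows that $q(x,y)/p(y)$ is bounded for $|x|\le u$. This gives R1.

Put $\chi(t)=t^{-1}\varphi(1/t)$, which vanishes faster than any power at $0$. The measure $\Pi^*(x,dy)$ is proportional to $\chi(\sigma(y)/|x|)\mu(dy)$. For continuous $\psi$ with $|\psi(t)|\le1+t^{a/2}$, the tail estimate yields
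$$|x|^a\int(\psi\chi)\big(\sigma(y)/|x|\big)\,\mu(dy)\to Ca\int_0^\infty\psi(1/v)\,v^a\varphi(v)\,dv .$$
Since $|\sigma(y)-\sqrt{b_1}|y||\le\sqrt{b_0}$, R2 holds with $\mathbb P(A^*\in\cdot)=\mathbb E[A^a;1/A\in\cdot]$, and moments of order $a/2$ converge. As $\mathbb E(A^*)^{a/2}=\mathbb EA^{a/2}<1$, R3 holds too. Thus $c_*(\mu)$ is the extremal index of the sequence $|X_i|$.

## 6 Technical proofs

### 6.1 Proof of Proposition 1

Consider a sequence of pairs $(B,n)$ with $F(B)\to0$. If $n$ stays bounded, both terms in (3) tend to one. We may therefore suppose that $n\to\infty$.

With probability tending to one, the first $n$ observations contain the first $\lfloor(1-\varepsilon)n/\alpha\rfloor$ cycles. They are also contained in the initial segment followed by the first $\lceil(1+\varepsilon)n/\alpha\rceil$ cycles. The initial segment meets $B$ with probability at most $LF(B)+\mathbb P(\tau_1>L)$ for any $L$, hence with probability $o(1)$. Cycles avoid $B$ independently, each with probability $1-\alpha\operatorname{cap}(B)$. The probability in (3) thus lies between the two numbers
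$$\exp\{-(1\pm\varepsilon+o(1))\,n\operatorname{cap}(B)\}+o(1).$$
Letting $\varepsilon\to0$ proves (3).

Let $\mathcal Y_\nu=\{d\nu/dF>0\}$. Intersecting $B$ with $\mathcal Y_\nu$ preserves $\nu(B)$, and increases neither $\theta_\nu(B)$ nor $\operatorname{cap}(B)$. For $B\subset\mathcal Y_\nu$, $\nu(B)\to0$ implies $F(B)\to0$. So (4) follows from (3). ∎

### 6.2 Proof of Proposition 2

The rules form a convex, weak-$*$ compact set of bounded functions of $(y,I)$, for the product of $Q'$ and counting measure. Let $\rho_p$ be the mean measure produced by the rule $p$. For bounded $w$, the contribution to $\rho_p(w)$ of sequences of length at most $L$ is weak-$*$ continuous in $p$. The remainder is at most $\|w\|_\infty\int_{|y|>L}|y|\,dQ$, which tends to zero uniformly in $p$. Hence the densities $d\rho_p/dF$ form a convex, weakly compact subset of $L^1(F)$.

If $d\rho/dF$ lay outside this set, the Hahn–Banach theorem would give a bounded $w$ with
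$$\rho(w)>\sup_p\rho_p(w)=\int\max_{I\in\mathcal I(y)}\sum_{i\in I}w(y_i)\,Q'(dy).$$
Because $\mathcal I(y)$ is stable under taking subsets, the right side is unchanged when $w$ is replaced by $w_+$. By (5) it is then at least $\rho(w_+)\ge\rho(w)$, a contradiction.

For the last assertion, let $\mathcal I(y)$ consist of the sets with at most one element. Integrating the hypothesis over the level sets $B=\{w>t\}$ gives (5). ∎

### 6.3 Proof of Theorem 3

If $\nu$ charges an $F$-null set, then $c_*(\nu)=\beta_*(\nu)=0$. We assume from now on that $\nu\ll F$.

**Upper bounds.** Suppose that the convergence in (2) holds for $c$. Let $\nu(B)\to0$ and $n=\lfloor1/\nu(B)\rfloor$. Then
$$e^{-\theta_\nu(B)}\le(1-\nu(B))^{\lfloor cn\rfloor}+o(1)=e^{-c}+o(1),$$
so $c\le\theta_*(\nu)$.

Almost surely, no tuple of $Z_j$'s with distinct indices belongs to any $N_k$. Whenever the embedding succeeds, its image is therefore free, and $\sum_{j\le cn}w(Z_j)\le W(w;Y_1,\ldots,Y_n)$. Taking expectations and dividing by $n$ gives $c\nu(w)\le W(w)$. Hence $c\le\beta_*(\nu)$.

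**Poisson clouds.** For a finite measure $R$ on $\mathbb T$, let $\mathcal P(R)$ be the sum of $[y]$ over the points $y$ of a Poisson process with intensity $R$. Put
$$D(R,R')=\limsup_{t\to\infty}\Delta\big(\mathcal P(tR),\mathcal P(tR')\big).$$
We use the following properties without further comment.

- $D$ satisfies the triangle inequality, by gluing couplings.
- $D(\sum_ja_jR_j,\sum_ja_jR_j')\le\sum_jD(R_j,R_j')$ for finite sums with $a_j\ge0$, by rescaling $t$ and superposing independent couplings.
- $D(R,R')=0$ if $R\le R'$, or if $R$ is a selection from $R'$, by independent marking.

The first lemma shows that clusters with a small $L^2$ density can hardly be told apart from independent points, in the presence of a Poisson background.

**Lemma 6.** *Let $M$ be carried by sequences of length $1\le k\le L$, with densities $v_k\in L^2(\nu^{\otimes k})$. For every $b>0$,*
$$D(M+b\nu,\ \bar M+b\nu)\le\frac1b\sum_{k\le L}k^2\|v_k\|_2 .$$

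*Proof.* It suffices to bound the total variation distance. Let $\Psi$ be a function of point measures with values in $[0,1]$, and write $\nabla_x\Psi(\xi)=\Psi(\xi+\delta_x)-\Psi(\xi)$. For $0\le s\le1$, let
$$\xi_s=\mathcal P\big(t(sM+(1-s)\bar M+b\nu)\big).$$
Its law is the convolution exponential of a finite signed measure that is affine in $s$. Differentiation gives
$$\frac d{ds}\mathbb E\Psi(\xi_s)=t\int\mathbb E\Big[\Psi(\xi_s+[y])-\Psi(\xi_s)-\sum_i\nabla_{y_i}\Psi(\xi_s)\Big]M(dy).$$
Set $\psi_j(x_1,\ldots,x_j)=\mathbb E\nabla_{x_1}\cdots\nabla_{x_j}\Psi(\xi_s)$. Since $\Psi(\xi+[y])=\prod_i(1+\nabla_{y_i})\Psi(\xi)$, the derivative equals
$$t\sum_{k\le L}\ \sum_{J\subset\{1,\ldots,k\},\,|J|\ge2}\ \int\psi_{|J|}(y_J)\,v_k(y)\,\nu^{\otimes k}(dy).\tag{8}$$

We use the Fock space identity [12, Theorem 1.1]. For a Poisson process $\zeta$ with intensity $\lambda$ and a bounded functional $G$, it states that
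$$\operatorname{Var}G(\zeta)=\sum_{j\ge1}\frac1{j!}\int\big(\mathbb E\nabla_{x_1}\cdots\nabla_{x_j}G(\zeta)\big)^2\lambda^{\otimes j}(dx).$$
Write $\xi_s=\zeta+\xi'$, where $\zeta=\mathcal P(tb\nu)$ is independent of $\xi'$, and take $G(\cdot)=\mathbb E\Psi(\cdot+\xi')$. We get
$$\|\psi_j\|_{L^2(\nu^{\otimes j})}\le\sqrt{j!}\,(tb)^{-j/2}.$$
By the Cauchy–Schwarz inequality, each term of (8) with $|J|=2$ is at most $\sqrt2\,\|v_k\|_2/b$ in absolute value. The other terms are $O(t^{-1/2})$, uniformly in $s$ and $\Psi$. Integrating in $s$ proves the lemma. ∎

The second lemma converts absolutely continuous clusters into independent points, outside a small set.

**Lemma 7.** *Let $R$ be a finite measure on $\mathbb T$ with densities $r_k$ with respect to $\nu^{\otimes k}$, and with finite mean measure $a\nu$. For all $\eta,\varepsilon>0$, there is a set $H$ such that*
$$\nu(H)\le\varepsilon\qquad\text{and}\qquad D(\mathbb 1_{H^c}\,a\nu,\ R+\eta\nu)\le\varepsilon .$$

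*Proof.* Choose $L$ so that the measure with densities $\min(r_k,L)$, $1\le k\le L$, has a mean density at $L^1(\nu)$-distance less than $\varepsilon\eta/4$ from $a$. Approximate each $\min(r_k,L)$ in $L^2$ by a function $q_k$ with values in $[0,L]$, constant on the cells of a finite product partition. Let $U$ have densities $q_k$, and let $M$ have densities $(q_k-r_k)_+$, for $1\le k\le L$. Then $U\le R+M$.

As the approximation improves, the densities of $M$ tend to zero in $L^2$. Hence the $\nu$-measure of $H_0=\{d\bar M/d\nu>\eta/4\}$ tends to zero. Restrict both $U$ and $M$ to sequences avoiding $H_0$, and keep the same names. Since $q_k\le L$, the densities of $U$ still converge in $L^1$ to $\min(r_k,L)$. For a good enough approximation, writing $v_k$ for the densities of $M$, we thus have
$$U\le R+M,\qquad\bar M\le\frac\eta4\nu,\qquad\frac4\eta\sum_kk^2\|v_k\|_2\le\varepsilon,\qquad\Big\|a-\frac{d\bar U}{d\nu}\Big\|_1\le\frac{\varepsilon\eta}4 .$$
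Lemma 6 with $b=\eta/4$ gives $D(M,\frac\eta2\nu)\le\varepsilon$. Therefore
$$D\big(U,\ R+\tfrac\eta2\nu\big)\le\varepsilon.\tag{9}$$

The measure $U$ is a finite sum of terms $d\cdot\nu_1\otimes\cdots\otimes\nu_k$, with $d>0$ and the $\nu_i$ probabilities. The cloud of such a term consists of the first $N$ elements of each of $k$ independent i.i.d. sequences, where $N$ is Poisson with mean $td$. Fix $\kappa\in(0,1)$. Take instead the first $N_i$ elements of the $i$-th sequence, where the $N_i$ are independent Poisson variables with mean $(1-\kappa)td$. This gives a Poisson process with intensity $(1-\kappa)td\sum_i\nu_i$, and $\mathbb P(\max_iN_i\le N)\to1$. Hence
$$D((1-\kappa)\bar U,\ U)=0.\tag{10}$$

Since $d\bar U/d\nu$ is bounded, we may choose $\kappa$ with $\kappa\bar U\le\eta\nu/4$. Let $H=\{a>d\bar U/d\nu+\eta/4\}$. Markov's inequality gives $\nu(H)\le\varepsilon$, and
$$\mathbb 1_{H^c}\,a\nu\le(1-\kappa)\bar U+\tfrac\eta2\nu .$$
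The conclusion follows from (9) and (10). ∎

**Lower bound when $m=1$.** Fix $0<c<\min\{\theta_*(\nu),\beta_*(\nu)\}$. By (4), there is $\varepsilon_0>0$ such that
$$\operatorname{cap}(B)\ge c\,\nu(B)\quad\text{whenever }\nu(B)\le\varepsilon_0.\tag{11}$$
We apply Proposition 2 three times.

*(a) A reserve of independent points.* We have $F(B)\le\int_{y\text{ meets }B}|y|\,dQ$. So $\operatorname{cap}(B)\to0$ forces $F(B)\to0$, and then $\nu(B)\to0$. Thus $\operatorname{cap}(B)$ is bounded away from zero over the sets with $\nu(B)>\varepsilon_0$. Together with (11), this gives $c_0>0$ such that $c_0\nu(B)\le\operatorname{cap}(B)$ for all $B$. By Proposition 2,
$$D(c_0\nu,Q)=0.\tag{12}$$

*(b) The rare part.* Let $T\subset\mathcal Y_\nu$ satisfy $\nu(T)\le\varepsilon_0$, and let $Q_T$ be the restriction of $Q$ to sequences meeting $T$. By (11), $c\nu(B\cap T)\le Q_T(y\text{ meets }B)$ for all $B$. Hence
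$$D(c\mathbb 1_T\nu,\ Q_T)=0.\tag{13}$$

*(c) The bulk.* Subadditivity over cycles, the law of large numbers and boundedness of $w$ give $W(w)\le\int W(w;y)\,Q(dy)$. Since $c\nu(w)\le W(w)$, there is a rule that picks free sets and produces from $Q$ the mean measure $c\nu$. Let $R_T$ be the selection that this rule produces from $Q-Q_T$.

By (1) and the definition of free sets, $R_T$ is absolutely continuous with respect to $F^{\otimes k}$ on each $\mathcal Y^k$. Its mean measure is $a_T\nu$ for some $a_T\le c$. Its coordinates thus lie in $\mathcal Y_\nu$, and it has densities with respect to the $\nu^{\otimes k}$. Moreover, if $\nu(T)\le e$, then
$$\int(c-a_T)\,d\nu\le\omega(e):=\sup\Big\{\int|y|\,dQ_{T'}:\ T'\subset\mathcal Y_\nu,\ \nu(T')\le e\Big\}.\tag{14}$$
We have $\omega(e)\to0$ as $e\to0$, because $|y|$ is $Q$-integrable and $Q_{T'}$ has mass at most $F(T')$.

The cycles spent in (b) are lost to (c), which leaves a new small set uncovered. We now average several such constructions whose uncovered sets are disjoint.

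Fix an integer $J\ge2$, $\eta\in(0,c)$ and $\varepsilon>0$. Set $e_{J+1}=\varepsilon_0$, and choose successively $e_J,\ldots,e_1>0$ with
$$e_j\le\varepsilon/J,\qquad2e_j+\omega(e_j)/\eta\le e_{j+1}.$$
Let $T_1=\emptyset$. Given $T_j\subset\mathcal Y_\nu$ with $\nu(T_j)\le e_j$, Lemma 7 applied to $R_{T_j}$ provides a set $H_j$ with $\nu(H_j)\le e_j$ and
$$D\big(\mathbb 1_{H_j^c}\,a_{T_j}\nu,\ Q-Q_{T_j}+\eta\nu\big)\le e_j.\tag{15}$$
Put
$$T_{j+1}=\big(T_j\cup H_j\cup\{a_{T_j}<c-\eta\}\big)\cap\mathcal Y_\nu .$$
By (14) and Markov's inequality, $\nu(T_{j+1})\le e_{j+1}$, so the construction can continue up to $j=J$.

The sets $G_j=T_{j+1}\setminus T_j$ are disjoint, and
$$(c-\eta)\mathbb 1_{G_j^c}\,\nu\le c\mathbb 1_{T_j}\nu+\mathbb 1_{H_j^c}\,a_{T_j}\nu .$$
Adding (13) and (15) gives $D((c-\eta)\mathbb 1_{G_j^c}\nu,\ Q+\eta\nu)\le e_j$. Each point belongs to at most one $G_j$. Averaging over $j\le J$ therefore yields
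$$D\big((1-1/J)(c-\eta)\nu,\ Q+\eta\nu\big)\le\varepsilon .$$
The left side does not depend on $\varepsilon$, so it vanishes. By (12), $D(Q+\eta\nu,(1+\eta/c_0)Q)=0$. Consequently
$$D(c'\nu,Q)=0\qquad\text{for}\quad c'=\frac{(1-1/J)(c-\eta)}{1+\eta/c_0},$$
and $c'$ can be taken arbitrarily close to $c$.

It remains to return to fixed sample sizes. Let $c''<c'$, choose $h<1$ with $c''<hc'$, and put $t=hn$. The process $\mathcal P(tc'\nu)$ is an i.i.d. sample of independent Poisson size, and that size exceeds $c''n$ with probability tending to one. The cloud $\mathcal P(tQ)$ consists of an independent Poisson number of cycles, with mean $hn/\alpha$. With probability tending to one, that many cycles are completed by time $n$. Gluing the three couplings shows that $c''\le c_*(\nu)$. This proves (6) when $m=1$.

**Lower bound for general $m$.** Let $\eta\in(0,1)$ be small, and put $\eta'=(m-1)\eta$. Let $0=s_0<s_1<\cdots$ be independent of $X$, with i.i.d. increments equal to $m$ with probability $\eta$ and to $1$ otherwise. The stationary chain $(X_{s_i})$ has kernel $(1-\eta)\Pi+\eta\Pi^m$, which satisfies a one-step minorization. It is Harris recurrent, because $(s_i)$ almost surely contains infinitely many elements of any given infinite set of times.

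We mark with a superscript $\eta$ the quantities attached to $Y^\eta_i=Y_{s_i}$. The finite-dimensional laws of $Y^\eta$ are mixtures of those of $Y$, so the same sets $N_k$ can be used. Any given time is skipped with probability at most $\eta'$, and $s_n\ge n$. Applying this to the first visit to $B$ gives
$$\mathbb P(Y^\eta_1,\ldots,Y^\eta_n\notin B)\le\mathbb P(Y_1,\ldots,Y_n\notin B)+\eta'.\tag{16}$$
Hence $\exp(-\theta_*^\eta(\nu))\le\exp(-\theta_*(\nu))+\eta'$. Applying it to each element of an optimal free set gives $\beta_*^\eta(\nu)\ge(1-\eta')\beta_*(\nu)$. Finally $s_n/n\to1+\eta'$, so that
$$c_*(\nu)\ge\frac{c_*^\eta(\nu)}{1+\eta'}=\frac{\min\{\theta_*^\eta(\nu),\beta_*^\eta(\nu)\}}{1+\eta'}.\tag{17}$$
Letting $\eta\to0$ completes the proof. ∎

### 6.4 Proof of Corollary 4

Under AC we may take $N_k=\emptyset$. Then $W(w)=F(w)$ and $\beta_*(F)=1$. If $F$ has finite support, $\mathcal G$ is empty and all terms of (7) equal one. Suppose otherwise. Clearly $\underline\theta(g)\ge\theta_*(F)$ for all $g\in\mathcal G$.

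Choose sets $B_j$ with $\theta_F(B_j)\to\theta_*(F)$ and $0<F(B_{j+1})\le F(B_j)/(j+1)$. Let $g(y)$ be the largest $j$ with $y\in B_j$, and $0$ if there is no largest such index. Up to a null set, $\{g\ge j\}=\bigcup_{l\ge j}B_l$, which has measure $(1+o(1))F(B_j)$. By a union bound, the avoidance probabilities defining $\theta_F(\{g\ge j\})$ and $\theta_F(B_j)$ differ by $o(1)$. Thus $\underline\theta(g)=\theta_*(F)$, and Theorem 3 gives the equality in (7).

For the inequality, suppose that $\sigma_*^2<\infty$. Let $F(B)\to0$, $n=\lfloor\varepsilon/F(B)\rfloor$ and $N=\sum_{i=1}^n\mathbb 1_B(Y_i)$. Then
$$\mathbb P(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac{\varepsilon}{\varepsilon+\sigma_*^2}-o(1).$$
By (16), and by (3) applied to $Y^\eta$, we also have $\mathbb P(N>0)\le n\operatorname{cap}^\eta(B)+\eta'+o(1)$. Hence $\theta_*^\eta(F)\ge(\varepsilon+\sigma_*^2)^{-1}-\eta'/\varepsilon$. Insert this into (17), then let $\eta\to0$ and $\varepsilon\to0$, in that order. ∎

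### 6.5 Proof of Theorem 5

Choose $\delta>0$ with $\pi\ge\delta/\mu(S)$ on $S\times S$, and split the chain with $\Phi=\mu(\cdot\mid S)$. Put $\pi_0=\pi-\delta\mathbb 1_{S\times S}/\mu(S)$. The kernels
$$K(x,dy)=\pi_0(x,y)\mu(dy),\qquad K^*(x,dy)=\pi_0(y,x)\mu(dy)$$
both define chains killed at $x$ with probability $\delta\mathbb 1_S(x)$. On $E^l$, the density of $Q$ with respect to $\mu^{\otimes l}$ is
$$\delta\mathbb 1_S(y_1)\,\pi_0(y_1,y_2)\cdots\pi_0(y_{l-1},y_l)\,\delta\mathbb 1_S(y_l).$$
Mark one point of the cycle and sum over its position. The resulting measure is a probability, under which the marked point has law $\mu$. Given that this point is $x$, the later points and the earlier points, read backwards, are independent killed chains started at $x$, with kernels $K$ and $K^*$. In particular, both lifetimes are almost surely finite under the initial law $\mu$. The next two steps are written for $K$, and apply equally to $K^*$.

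**Moderate starting points.** Let $h_B(x)$ be the probability that the killed chain visits $B$ at a positive time. By R1 and $\mu K^j\le\mu$, we have $h_B(x)\le C_u(L\mu(B)+\mu K^L1)$ for $V(x)\le u$ and every $L$. Therefore
$$\sup_{V(x)\le u}h_B(x)\to0\quad\text{as }\mu(B)\to0.\tag{18}$$

**Large starting points.** Let $e(x)$ be the probability that $V<V(x)$ at all positive times before killing. Define $\bar e(x)$ in the same way, with $V\le V(x)$. We claim that
$$e(x),\ \bar e(x)\to p:=\mathbb P(A_1\cdots A_j<1\ \ \forall j\ge1)\quad\text{as }V(x)\to\infty.\tag{19}$$

By R3, $V^\gamma$ is a supermartingale along the killed chain until it enters $\{V\le u_0\}$. Combined with (18), this shows that the chain started at $y$ ever reaches $\{V\ge z\}$ with probability at most
$$(V(y)/z)^\gamma+o(1)\quad\text{as }z\to\infty,\ \text{uniformly in }y.\tag{20}$$
Fatou's lemma gives $\mathbb EA^\gamma\le1$. As $A$ has no atom at $1$, it follows that $\mathbb E\log A<0$, and $A_1\cdots A_j\to0$ almost surely.

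Take $\varepsilon\in(0,1)$ which is not an atom of any of these products. Let $p_\varepsilon$ be the probability that the products enter $[0,\varepsilon]$ before $[1,\infty)$, at times $j\ge1$. Then $p_\varepsilon\downarrow p$ as $\varepsilon\downarrow0$.

Stop the ratios $V(X_j)/V(x)$, $j\ge1$, when they first leave $(\varepsilon,1)$. Until then $V(X_j)$ is large, so there is no killing and R2 applies at each step. The stopped ratios thus converge in finite-dimensional distribution to the stopped products. The limiting exit time is finite, and the limiting exit value is neither $\varepsilon$ nor $1$. Using (20) after an exit below $\varepsilon$, we get
$$p_\varepsilon-\varepsilon^\gamma\le\liminf e(x)\le\limsup\bar e(x)\le p_\varepsilon .$$
This proves (19). With stars denoting the quantities attached to $K^*$, both $ee^*$ and $\bar e\bar e^*$ tend to $\theta$.

**Conclusion.** A cycle has at most one point in $B$ at which $V$ is strictly larger than at all its other points in $B$. A point of $B$ has this property if it is the strict maximum of the cycle, or if it is the only point of the cycle in $B$. Hence, for every $u$,
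$$\operatorname{cap}(B)\ge\int_{B\cap\{V>u\}}ee^*\,d\mu+\int_{B\cap\{V\le u\}}(1-h_B-h^*_B)\,d\mu .$$
By (18) and (19), $\liminf_{\mu(B)\to0}\operatorname{cap}(B)/\mu(B)\ge\theta$. Conversely, every cycle meeting $\{V>u\}$ attains its maximum there, so that
$$\operatorname{cap}(\{V>u\})\le\int_{\{V>u\}}\bar e\bar e^*\,d\mu .$$
Thus $\operatorname{cap}(\{V>u\})/\mu(V>u)\to\theta$ as $u\to\infty$, and (3) identifies $\theta$ as the extremal index.

Finally, let $\nu=\mu(\cdot\mid V>u)$, which is $\mu$ itself when $u<0$. The two bounds above and (4) give $\theta_*(\nu)=\theta\mu(V>u)$. Since AC holds, $\beta_*(\nu)=\mu(V>u)$. Theorem 3 then gives $c_*(\nu)=\theta\mu(V>u)$. ∎
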